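# Exact minimax risk for Extreme Partial Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the direction of the Extreme-PLS single-index model can be estimated when the noise depends arbitrarily on the response and only the $q$th moment of its norm is bounded. The loss is the $r$th power of the sine of the angle, $2\le r\le q$. Suppose that the response has a known continuous distribution and that the link is known, nondecreasing and bounded away from zero. Under an explicit signal-to-noise condition, we compute the minimax risk exactly at finite sample size: in every dimension $p\ge2$ if $r=q$, and in infinite dimension if $r<q$. A single estimator attains all these values. Under regular variation, the corresponding asymptotic constants are obtained in closed form. For $r=2<q$, the constant in dimension $p$ is strictly smaller than in infinite dimension, and the gap is of order between $p^{-3}$ and $p^{-3}\log p$.

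*Keywords:* Extreme-value analysis, Inverse regression, Minimax risk, Least concave majorant.
*2020 MSC:* 62G32, 62C20, 62H12.

## 1. Introduction

Few observations carry information on the large values of a response $Y$. Relating these values to a $p$-dimensional covariate $X$ therefore calls for dimension reduction. Methods based on tail conditional independence are developed in [1, 10], and a tail single-index model is studied in [22].

Extreme-PLS (EPLS), introduced by Bousebata, Enjolras and Girard [7], relies instead on the inverse model $X=g(Y)\beta+\varepsilon$. The response has tail-index $\gamma$, the link $g$ is regularly varying with index $c$, and $\|\varepsilon\|$ has a finite moment of order $q>1/(\gamma c)$. The noise need not be centered or independent of $Y$. The direction $\beta$ is identified only because the signal has the heavier tail.

The convergence rate obtained in [7] is at best $n^{-b/(1+2b)+o(1)}$, where $b=\gamma c-1/q$. The normalized estimator is shown in [2] to converge faster than the rate of [7]. Under a second-order condition and a conditional moment bound on the noise, Girard and Pakzad [11] obtain the rate $(k/n)^{b+o(1)}$ from $k\to\infty$ exceedances, including for functional covariates. Missing and dependent data are treated in [12]. In a related causal model, it is observed in [5] that a single extreme observation can yield a consistent estimator. These results are upper bounds, and they do not tell how far one can go.

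Exact minimax results exist in other regression settings. One can cite Pinsker's constant [18], the link with optimal recovery [9], random-design regression with conditionally centered noise [16], and fixed-design regression under Wasserstein perturbations [8]. Here the noise cannot be averaged out, and the risk is governed by the random positions of the largest responses.

We compute the minimax risk of the EPLS model for the loss $|\sin(\hat\beta,\beta)|^r$, $2\le r\le q$, and obtain three results.

- Let the distribution of $Y$ and the link be known, with $g$ nondecreasing and bounded away from zero. Under a signal-to-noise condition, the minimax risk is given by an exact finite-sample formula if $r=q$ or $p=\infty$. The formula holds up to an explicit $O(p^{-2})$ term otherwise (Theorem 1).
- Under regular variation, the minimax rate is $n^{1/q}/g(U(n))$, where $U$ is the tail quantile function of $Y$. The constant is explicit if $r=q$ or $p\to\infty$ (Theorem 2). For $r<q$, it can be approached knowing only $\gamma$, $c$ and $q$ (Proposition 3).
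- In the same setting with $r=2<q$, finite dimension lowers the constant by $p^{-3}$, up to a logarithmic factor (Theorem 3).

Several tools are borrowed from other fields. The formula involves Halperin's level function [13], known as ironing in auction theory [17]. The optimal weights come from the implementation of reduced-form auctions [6], whose connection with the convex order appears in [14]. The basic lower bound is a hypercube argument in the spirit of [3]. Theorem 3 reduces to approximating the Brownian covariance in finite dimension, a question studied for another criterion in [15, 21].

Section 2 sets up the minimax problem and gives two general bounds. They are matched in Section 3. Asymptotic constants are derived in Section 4, and the role of the dimension is examined in Section 5. Section 6 discusses the limits of the results. All proofs are in the Appendix.

## 2. Single-index minimax framework

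Let $q\ge2$, $\sigma>0$ and $2\le p\le\infty$, where $\mathbb R^\infty$ stands for a separable infinite-dimensional Hilbert space. We observe $n\ge2$ independent copies $(X_i,Y_i)$ of a pair satisfying:

**(M₁)** $X=g(Y)\beta+\varepsilon$, where $\beta\in\mathbb R^p$ is a unit vector, $Y$ has a continuous survival function $\bar F$, $g$ is measurable and $\mathbb E\|\varepsilon\|^q\le\sigma^q$.

As in [7], unit vectors are compared through $\Delta(\hat\beta,\beta)=1-\langle\hat\beta,\beta\rangle^2$. For $2\le r\le q$, the minimax risk is

$$R_{n,p}(r)=\inf_{\hat\beta}\ \sup\ \mathbb E\big[\Delta(\hat\beta,\beta)^{r/2}\big].\tag{1}$$

The supremum runs over all $\beta$ and all conditional distributions of $\varepsilon$ given $Y$ allowed by (M₁). The quantities $\bar F$, $g$, $q$ and $\sigma$ are fixed and may be used by the estimator. Lower bounds on (1) thus also apply when they are unknown.

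Throughout, $m=q/r$, and $m'=q/(q-r)\in(1,\infty]$ is the conjugate exponent. The variable $T=\bar F(Y)$ is uniform on $(0,1)$, and $Y=U(1/T)$ almost surely. We write $T_{(1)}<T_{(2)}<\cdots$ for the ordered $T_i$, and $(X_{[i]},Y_{[i]})$ for the pair associated with $T_{(i)}$. In particular $Y_{[1]}$ is the largest response. Let

$$G(t)=|g(U(1/t))|,\qquad \nu(dt)=G(t)^q\,dt,\qquad H(t)=\nu((t,1)).$$

We call *weights* nonnegative functions $w_1,\dots,w_n$ of $(Y_1,\dots,Y_n)$ such that $w_0:=1-\sum_{i\ge1}w_i\ge0$, and $w_i=0$ whenever $g(Y_i)=0$. They define the estimator

$$\hat\beta=\hat\theta/\|\hat\theta\|,\qquad\hat\theta=\sum_{i=1}^n w_i\,\frac{X_i}{g(Y_i)},\tag{2}$$

with $\hat\beta$ arbitrary if $\hat\theta=0$. The weights have *intensity* $\lambda$ if $\mathbb E\sum_{i\ge1}w_i\varphi(T_i)=\int_0^1\varphi(t)\lambda(t)\,dt$ for all measurable $\varphi\ge0$.

**Proposition 1.** Under (M₁), and with the convention $0/0=0$, the estimator (2) satisfies

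$$\mathbb E\big[\Delta(\hat\beta,\beta)^{r/2}\big]\le\mathbb E\|\hat\theta-\beta\|^r\le\mathbb Ew_0+\int_0^1\frac{\mathbb E(\|\varepsilon\|^r\mid T=t)}{G(t)^r}\lambda(t)\,dt\le\mathbb Ew_0+\sigma^r\big\|\lambda/G^q\big\|_{L^{m'}(\nu)}.$$

Lower bounds are obtained from noises that are deterministic functions of $Y$.

**Proposition 2.** Assume (M₁).

(i) Let $d\le p$ be finite and let $e\in\mathbb R^d$ be a unit vector. Let $x:(0,1)\to\mathbb R^d$ be measurable, with $\|x-e\|^2\le1/2$ and $\int\|x-e\|^qd\nu\le\sigma^q$. Then
$$R_{n,p}(r)\ge\mathbb E\big[\operatorname{dist}\big(e,\operatorname{span}\{x(T_1),\dots,x(T_n)\}\big)^r\big].$$

(ii) Let $v:(0,1)\to[0,2^{-r/2}]$ be a nondecreasing step function with fewer than $p$ nonzero values and $\int v^md\nu\le\sigma^q$. Then $R_{n,p}(r)\ge\mathbb E\,v(T_{(1)})$.

The example behind (ii) is simple. In a suitable basis, the $j$th coordinate of $X$ equals $g(Y)\beta_j$ when $Y$ exceeds a threshold depending on $j$, and is zero otherwise. If no observation exceeds this threshold, the sign of $\beta_j$ cannot be recovered.

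## 3. Exact minimax risk: Estimator and main properties

This section does not use regular variation. We assume instead:

**(A₀)** On the support of $Y$, $g$ is nondecreasing and bounded below by a positive constant.

Define $\Phi$ on $[0,\infty)$ by $\Phi(H(t))=(1-t)^n$ for $t\in(0,1]$, and by $\Phi=1$ on $[H(0),\infty)$ if $H(0)<\infty$. This function maps the cost of perturbing all responses below a threshold to the probability that the whole sample lies below that threshold. Let $\Phi^*$ be its least concave majorant, and let $L(t)$ be the right derivative of $\Phi^*$ at $H(t)$. Let $t_n\in[0,1)$ maximize $(1-t)^n/H(t)$, and set

$$B_n(r)=\sigma^r\|L\|_{L^{m'}(\nu)},\qquad\delta_n=\sigma H(t_n)^{-1/q}.$$

**Theorem 1.** Assume (M₁) and (A₀). There exist weights, depending only on $n$, $\bar F$, $g$ and $q$, for which the estimator (2) has risk at most $B_n(r)$ for all $p$, $\sigma$ and $r\in[2,q]$. Suppose moreover that $\delta_n^2\le1/2$.

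(i) For all $2\le p\le\infty$,
$$R_{n,p}(q)=B_n(q)=\sigma^q\sup_{y:\ \bar F(y)<1}\frac{\mathbb P(Y\le y)^n}{\mathbb E\big[g(Y)^q\mathbb 1_{\{Y\le y\}}\big]}.$$

(ii) If $2\le r<q$, then $R_{n,\infty}(r)=B_n(r)$ and, for all finite $p\ge2$,
$$B_n(r)-\frac{4q}{r}\,\frac{\delta_n^r}{p^2}\le R_{n,p}(r)\le B_n(r).$$

The signal-to-noise condition holds for large $n$ whenever uniformly consistent estimation is possible at all.

**Corollary 1.** Assume (M₁) and (A₀). Then $R_{n,p}(r)\to0$ as $n\to\infty$ if and only if $\mathbb E[g(Y)^q]=\infty$. In this case $\delta_n\to0$.

As an illustration, let $\bar F(y)=y^{-1/\gamma}$ and $g(y)=y^c$ for $y\ge1$. If $q\gamma c=2$, then $H(t)=1/t-1$ and $t_n=1/n$. In every dimension,

$$R_{n,p}(q)=\frac{\sigma^q}{n}\Big(1-\frac1n\Big)^{n-1}\qquad\text{as soon as }n\ge1+(2\sigma^2)^{q/2}.$$

In this example, uniform consistency is impossible if $q\gamma c<1$. It remains possible in the boundary case $q\gamma c=1$, which is excluded in [7].

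## 4. Sharp constants under regular variation

We now drop (A₀) and consider the following assumptions, where $RV_a$ denotes the class of functions regularly varying at infinity with index $a$.

**(A₁)** $\bar F\in RV_{-1/\gamma}$ with $\gamma>0$.

**(A₂)** $g\in RV_c$ with $c>0$, and $\mathbb E[|g(Y)|^q\mathbb 1_{\{Y\le y\}}]<\infty$ for all $y\in\mathbb R$.

**(A₃)** $\kappa:=q\gamma c-1>0$.

The moment condition in (A₂) is the only addition to the tail assumptions of [7]. It prevents the left tail of $Y$ from also identifying $\beta$. Neither a density for $Y$ nor the condition $2\gamma(c+1)<1$ is required. Let

$$\rho_n=\frac{\sigma n^{1/q}}{g(U(n))},$$

which is regularly varying with index $-\kappa/q$. Define $C_q=\kappa^{\kappa+1}e^{-\kappa}$ and, for $r<q$,

$$C_r=\Big(\int_0^\kappa s^{\vartheta}e^{-m's}\,ds+\kappa^{\vartheta}e^{-m'\kappa}\Big)^{1/m'},\qquad\vartheta=(\kappa+1)(m'-1).$$

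**Theorem 2.** Assume (M₁) and (A₁)–(A₃), and let $n\to\infty$.

(i) For all $2\le p\le\infty$, $R_{n,p}(q)\sim C_q\,\rho_n^q$.

(ii) Let $2\le r<q$. If $p=\infty$ or $p=p_n\to\infty$, then $R_{n,p}(r)\sim C_r\,\rho_n^r$. For fixed $p\ge2$, $R_{n,p}(r)$ is of exact order $\rho_n^r$, and
$$C_r\Big(1-\frac{4me^\kappa}{p^2}\Big)\le\liminf\frac{R_{n,p}(r)}{\rho_n^r}\le\limsup\frac{R_{n,p}(r)}{\rho_n^r}\le C_r.$$

For instance, $C_2=\frac12\sqrt{1-e^{-2}}$ when $q=4$ and $\gamma c=1/2$.

The upper bound rests on the following rule. Scan the sample from the largest response downwards, and stop at $Y_i$ with probability $\alpha(n\bar F(Y_i))$, where

$$\alpha(s)=\min(1,\kappa/s).$$

The weight $w_i$ is the probability of stopping at $Y_i$. If the largest response exceeds $U(n/\kappa)$, it is used alone. Otherwise the weight is spread over several observations.

This rule can be imitated without knowing $\bar F$, $g$ or $\sigma$. For an integer $k$ with $\kappa<k<n$, let $\hat s_i=k\,(Y_{[k+1]}/Y_{[i]})^{1/\gamma}$. Let $\hat\beta_k$ be the direction of

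$$\sum_{i=1}^k\omega_i\,\frac{X_{[i]}}{Y_{[i]}^{\,c}},\qquad\omega_i=\alpha(\hat s_i)\prod_{j<i}\big(1-\alpha(\hat s_j)\big),\tag{3}$$

with $\hat\beta_k$ arbitrary if $Y_{[k+1]}\le0$.

**Proposition 3.** Assume (M₁) and (A₁)–(A₃), and let $2\le r<q$. With the supremum taken as in (1) and also over $p$,
$$\limsup_{k\to\infty}\ \limsup_{n\to\infty}\ \rho_n^{-r}\sup\mathbb E\big[\Delta(\hat\beta_k,\beta)^{r/2}\big]\le C_r.$$

For comparison, the EPLS estimator of [7] is the direction of the empirical covariance between $X$ and $Y$ over the observations with $Y_i\ge y_n$.

**Proposition 4.** Assume (M₁) and (A₁)–(A₃) with $\gamma(c+1)<1$. Let $y_n\to\infty$ be deterministic, with $k_n=n\bar F(y_n)\to\infty$. For all $p\ge2$ and $r\in[2,q]$, the maximum risk of the EPLS estimator is at least $\rho_n^r\,k_n^{r\kappa/q+o(1)}$.

Its minimax efficiency thus tends to zero for every threshold sequence allowed in [7, Theorem 1].

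## 5. Influence of the dimension

When $r=q$, the minimax constant does not depend on $p$. It does depend on $p$ for the loss $\Delta$ when $q>2$, although less than Theorem 2 suggests.

**Theorem 3.** Assume (M₁) and (A₁)–(A₃) with $q>2$. There exists $K>0$, depending only on $q$ and $\kappa$, such that for every finite $p\ge2$,
$$C_2-\frac{K\log p}{p^3}\le\liminf_{n\to\infty}\frac{R_{n,p}(2)}{\rho_n^2}\le\limsup_{n\to\infty}\frac{R_{n,p}(2)}{\rho_n^2}\le C_2-\frac1{Kp^3}.$$

In infinite dimension, the least favorable curves $t\mapsto x(t)$ have orthogonal increments, so their inner products form a time-changed Brownian covariance. In dimension $p$, the inner products form a kernel of rank at most $p$. The squared distance from such a kernel to the Brownian covariance is at least of order $\sum_{j>p}j^{-4}\asymp p^{-3}$. A nonlinear correction based on the two largest responses turns this defect into a reduction of the risk. Conversely, a random projection of the infinite-dimensional curve shows that little more can be gained.

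## 6. Discussion

Under the moment condition of the EPLS model, the best worst-case accuracy is reached by combining very few extreme observations, with weights set by their distance to the quantile $U(n/\kappa)$.

The results are uniform over the noise, and the least favorable noise depends on $n$. They do not exclude faster convergence for a fixed distribution, or for a noise independent of $Y$. The bound $\sigma$ concerns the norm of $\varepsilon$, so it may grow with $p$ in applications. We have not removed the logarithm in Theorem 3, nor found the exact constant for fixed $p$ and $r<q$. The estimator (3) requires $\gamma$, $c$ and $q$, and adaptation to these exponents is not addressed.

## 7. Appendix: Proofs

Paragraph 7.1 collects four lemmas, and Paragraph 7.2 proves the main results. Lemmas 3 and 4 use Propositions 1 and 2, whose proofs rely on no lemma.

### 7.1. Preliminary results

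The first lemma describes $L$ and constructs the weights of Theorem 1.

**Lemma 1.** Assume (M₁) and (A₀), and let $M=(1-t_n)^n/H(t_n)$.

(i) $L$ is nonnegative and nondecreasing, $L=M$ on $(t_n,1)$, and $\int L\,d\nu=1$.

(ii) If $v\ge0$ is a bounded nondecreasing function of $L$, then $\int vL\,d\nu=\mathbb E\,v(T_{(1)})$.

(iii) There exist weights with $w_0=0$ and intensity $\lambda=LG^q$.

**Proof.** Since $H(t)\ge(1-t)\inf G^q$ and $n\ge2$, the ratio $(1-t)^n/H(t)$ is continuous on $[0,1)$ and tends to $0$ as $t\to1$. Hence $t_n$ exists. We have $\Phi(z)\le\Phi^*(z)\le\min(1,Mz)$, so concavity gives $\Phi^*(z)=Mz$ on $[0,H(t_n)]$. Moreover $\Phi^*$ is nondecreasing, being concave and nonnegative on $[0,\infty)$. Put

$$S(t)=(1-t)^n,\qquad S^*(t)=\Phi^*(H(t))=\int_t^1L\,d\nu.$$

Then $S\le S^*\le1$, and (i) follows.

The least concave majorant of a continuous function is affine near each point where it exceeds that function. Thus $L$ is constant near each $t\in(0,1)$ with $S^*(t)>S(t)$. A nonempty set $\{v>z\}$ is an interval with endpoints $a$ and $1$, where either $a=0$ or $L$ is not constant near $a$. In both cases $S^*(a)=S(a)=\mathbb P(T_{(1)}>a)$. Integrating in $z$ proves (ii).

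We next show that $S^*$ is convex. The function $H$ is convex because $G$ is nonincreasing. Near a point where $S^*>S$, the function $S^*$ is a nondecreasing affine function of $H$, and is therefore convex. At a point where $S^*=S$, the tangent to $S$ lies below $S^*$. So the continuous function $S^*$ has a local supporting line at every point. If it exceeded one of its chords, the leftmost point of maximal excess would have no such line. Hence $S^*$ is convex, and $\lambda$ has a nonincreasing version.

Let $\lambda_0(t)=n(1-t)^{n-1}$. Both $\lambda$ and $\lambda_0$ are nonincreasing, and $\int_0^t\lambda\le\int_0^t\lambda_0$ with equality at $t=1$. By the Hardy–Littlewood–Pólya inequality, $\mathbb E\varphi(\lambda(T))\le\mathbb E\varphi(\lambda_0(T))$ for all convex $\varphi$. By Strassen's theorem [20], two distributions ordered in this way admit a martingale coupling. One can therefore draw, given $T$, a variable $V$ distributed as $\lambda_0(T)$ with $\mathbb E(V\mid T)=\lambda(T)$.

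Do so independently for each $i$, and set $w_i=\mathbb P(V_i=\max_jV_j\mid T_1,\dots,T_n)$. Since $\mathbb P(V\le z)=(z/n)^{1/(n-1)}$ on $[0,n]$, there are no ties, and $\mathbb E(w_i\mid T_i)=\mathbb E(V_i/n\mid T_i)=\lambda(T_i)/n$. This proves (iii). □

For $m>1$, denote the remainder in Young's inequality by

$$\Psi(x,y)=x^m/m+y^m/m'-xy^{m-1}\ge0.$$

The inequalities $1-z^{m-1}\le(m-1)\log(1/z)$ and $\log z\le z-1$ give, for $0<x\le y$,

$$m'\Psi(x,y)=m'y^m\int_{x/y}^1(1-z^{m-1})\,dz\le m\,y^{m-2}(y-x)^2.\tag{4}$$

The next lemma approximates the extremal function in Hölder's inequality by a step function.

**Lemma 2.** Let $m>1$. Let $\nu$ be any measure and $L\ge0$ any bounded function with $\int L\,d\nu=1$. Put $N=\|L\|_{L^{m'}(\nu)}$, $v=(L/N)^{m'-1}$ and $\bar v=\sup v$. For each integer $p\ge2$, there is a nondecreasing function $\tilde v$ of $L$, with fewer than $p$ nonzero values, such that
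$$0\le\tilde v\le\bar v,\qquad\int\tilde v^md\nu\le1,\qquad\int\tilde vL\,d\nu\ge N-4m\bar v/p^2.$$

**Proof.** Note that $\int v^md\nu=1$ and $L=Nv^{m-1}$. Let $a_j=\bar vj^2/p^2$, $E_j=\{a_j<v\le a_{j+1}\}$ and $I_j=\int_{E_j}v^md\nu$. Set $\tilde v=0$ on $\{v\le a_1\}$. For $1\le j<p$, set $\tilde v=(I_j/\nu(E_j))^{1/m}$ on $E_j$, or $\tilde v=a_j$ if $\nu(E_j)=0$. Only the last inequality needs a proof.

Take $j\ge1$ with $\nu(E_j)>0$. Let $J_j=m'\int_{E_j}\Psi(a_j,v)\,d\nu$, which is at most $I_j$ since $\Psi(a_j,v)\le\Psi(0,v)$. Young's inequality yields

$$a_j\int_{E_j}v^{m-1}d\nu=\frac{a_j^m\nu(E_j)}m+\frac{I_j-J_j}{m'}\ge a_j\,\nu(E_j)^{1/m}(I_j-J_j)^{1/m'}.$$

Therefore $\int_{E_j}\tilde v\,v^{m-1}d\nu\ge I_j^{1/m}(I_j-J_j)^{1/m'}\ge I_j-J_j$. On $E_j$ we have $(v-a_j)^2/v\le4(\sqrt v-\sqrt{a_j})^2\le4\bar v/p^2$, so (4) gives

$$\int_{E_j}(v-\tilde v)v^{m-1}d\nu\le J_j\le\frac{4m\bar v}{p^2}\int_{E_j}v^{m-1}d\nu.$$

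The inequality between the outer terms also holds for $j=0$. Multiply by $N$ and sum over $j$. □

Assume now (A₁)–(A₃), and rescale by setting $s_i=nT_i$. Let $G_n(s)=G(s/n)/G(1/n)$. Let $\mu_n(ds)=G_n(s)^qds$ on $(0,n)$ and $\mu(ds)=s^{-\kappa-1}ds$ on $(0,\infty)$.

The function $G^q$ is regularly varying at $0$ with index $-\kappa-1$. By the uniform convergence theorem and Karamata's theorem [4, Section 1.5], $G_n(s)^q\to s^{-\kappa-1}$ locally uniformly, and $\mu_n([\kappa,n))\to\mu([\kappa,\infty))=\kappa^{-\kappa-1}$. By Potter's bounds, for each $\eta>0$ there is $t_0\in(0,1)$ such that, for large $n$,

$$G_n(s)^{-q}\le2s^{\kappa+1}\max(s^\eta,s^{-\eta}),\qquad0<s\le nt_0.\tag{5}$$

We take $t_0$ small enough that $Y>0$ and $g(Y)>0$ when $T\le t_0$.

Let $\mathsf Q(ds,du)$ be Lebesgue measure on $(0,nt_0]$ multiplied by the conditional distribution of $u=\varepsilon/(\rho_ng(Y))$ given $nT=s$. For an intensity $\lambda$, let $h_n(s)=\lambda(s/n)/n$ be its rescaled version. A change of variable gives

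$$\int\|u\|^qG_n(s)^q\,d\mathsf Q\le1,\qquad\sigma^r\|\lambda/G^q\|_{L^{m'}(\nu)}=\rho_n^r\|h_n/G_n^q\|_{L^{m'}(\mu_n)}.\tag{6}$$

Finally, let $A(s)=\int_0^s\alpha$ and $h=\alpha e^{-A}$. Then $h$ is a probability density, equal to $e^{-s}$ on $(0,\kappa]$. Direct computation shows that

$$L_\infty(s):=s^{\kappa+1}h(s)=(s\wedge\kappa)^{\kappa+1}e^{-(s\wedge\kappa)}$$

is nondecreasing, with $\int L_\infty\,d\mu=1$ and $\|L_\infty\|_{L^{m'}(\mu)}=C_r$.

**Lemma 3.** Assume (M₁) and (A₁)–(A₃). Then $\limsup_n\sup_p\rho_n^{-r}R_{n,p}(r)\le C_r$ for all $r\in[2,q]$. More precisely, let $r<q$ and let $t_0$ be small enough. Then
$$N_n:=\big\|h\,\mathbb 1_{(0,nt_0]}/G_n^q\big\|_{L^{m'}(\mu_n)}\to C_r,$$
and the weights $w_i=\mathbb 1_{\{s_i\le nt_0\}}\,\alpha(s_i)\prod_{j:\,s_j<s_i}(1-\alpha(s_j))$ satisfy, uniformly over the model and over $p$,

$$\rho_n^{-r}\,\mathbb E\|\hat\theta-\beta\|^r\le\int h(s)\|u\|^r\,d\mathsf Q+o(1)\le N_n+o(1).\tag{7}$$

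**Proof.** For $s\le nt_0$, the rescaled intensity is $h_n(s)=\alpha(s)(1-A(s)/n)^{n-1}\le e^{A(n)/n}h(s)$, and $A(n)=O(\log n)$. Besides, $\mathbb Ew_0=(1-A(nt_0)/n)^n=O(n^{-\kappa})$, which is $o(\rho_n^r)$ when $r<q$.

Choose $\eta\le1$ with $\eta(m'-1)<\kappa$ in (5). Dominated convergence then gives $N_n^{m'}=\int_0^{nt_0}h\,(h/G_n^q)^{m'-1}ds\to C_r^{m'}$. Hölder's inequality and (6) show that $\int h\|u\|^rd\mathsf Q\le N_n$, and (7) follows from Proposition 1.

For $r=q$, replace $\kappa$ by $\kappa'\in(\kappa,\kappa+1)$ in the definition of $\alpha$, and hence of $h$. Then $\mathbb Ew_0=O(n^{-\kappa'})=o(\rho_n^q)$. The function $s^{\kappa+1}h(s)$ now increases up to $s=\kappa'$ and is proportional to $s^{\kappa-\kappa'}$ afterwards. Local uniform convergence and (5) with $\eta<\kappa'-\kappa$ give $\sup_{s\le nt_0}h/G_n^q\to(\kappa')^{\kappa+1}e^{-\kappa'}$. Apply Proposition 1 and let $\kappa'\downarrow\kappa$. □

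Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, and let $\mathcal N$ be the set of its points in $(0,\kappa)$. For $u:(0,\infty)\to\mathbb R^d$, let $D(u)$ be the distance from $0$ to the affine hull of $\{u(s):s\in\mathcal N\cup\{\kappa\}\}$, and let $\|u\|_*=(\int\|u\|^qd\mu)^{1/q}$.

**Lemma 4.** Assume (M₁) and (A₁)–(A₃). Let $d$ be finite. Let $u$ be bounded, measurable and constant on $[\kappa,\infty)$, with $\|u\|_*<\infty$. Then
$$\|u\|_*^r\ \liminf_{n\to\infty}\ \inf_{p>d}\ \rho_n^{-r}R_{n,p}(r)\ge\mathbb E[D(u)^r].$$

**Proof.** Let $a\in(0,\kappa)$, $u_a=u\mathbb 1_{[a,\infty)}$ and $z>\|u\|_*$. Then $\int\|u_a\|^qd\mu_n\to\|u_a\|_*^q<z^q$. Take a unit vector $e$ orthogonal to $\mathbb R^d$. For large $n$, the curve $x(t)=e+\rho_nu_a(nt)/z$ satisfies the conditions of Proposition 2(i).

Let $D_n$ be the distance from $0$ to the affine hull of the $x(T_i)-e$. It is $O(\rho_n)$ uniformly. A linear combination of the $x(T_i)$ whose coefficients sum to $\ell$ is at squared distance at least $(1-\ell)^2+\ell^2D_n^2\ge D_n^2/(1+D_n^2)$ from $e$.

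The set of the $s_i$ lying in $(0,\kappa)$ converges in total variation to $\mathcal N$, and all other $s_i$ give the value $u(\kappa)$. The lower limit in the statement is thus at least $z^{-r}\mathbb E[D(u_a)^r]$. Finally, $D(u_a)=D(u)$ unless $\Gamma_1<a$. Let $a\to0$ and $z\downarrow\|u\|_*$. □

### 7.2. Proofs of main results

**Proof of Proposition 1.** For any vector $\hat\theta$ with direction $\hat\beta$, $\Delta(\hat\beta,\beta)$ is the squared distance from $\beta$ to a line containing $\hat\theta$. This gives the first inequality. Next, $\hat\theta-\beta=\sum_{i\ge1}w_i\varepsilon_i/g(Y_i)-w_0\beta$, so that

$$\|\hat\theta-\beta\|^r\le w_0+\sum_{i\ge1}w_i\|\varepsilon_i\|^r/G(T_i)^r$$

by convexity. Conditioning on $T_1,\dots,T_n$ gives the second inequality. By Jensen's inequality, $z(t)=\mathbb E(\|\varepsilon\|^r\mid T=t)/G(t)^r$ satisfies $\int z^md\nu\le\sigma^q$. Hölder's inequality applied to $\int z\,(\lambda/G^q)\,d\nu$ gives the third. □

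**Proof of Proposition 2.** (i) For an orthogonal $d\times d$ matrix $O$, let $\beta=Oe$ and $\varepsilon=g(Y)O(x(T)-e)$. Then (M₁) holds and $X=g(Y)Ox(T)$. Draw $O$ from the Haar distribution, and condition on $Y_1,\dots,Y_n$.

Let $V$ be the span of the $x(T_i)$, and write $e=e_1+e_2$ with $e_1\in V$ and $e_2\perp V$. Note that $\|e_2\|^2\le1/2$. Let $\Sigma$ be the reflection that fixes $V$ and reverses $V^\perp$. The matrices $O$ and $O\Sigma$ have the same distribution and produce the same data. They correspond to the directions $O(e_1+e_2)$ and $O(e_1-e_2)$. For any unit vector $\hat\beta\in\mathbb R^p$,

$$\frac12\sum_\pm\Delta\big(\hat\beta,O(e_1\pm e_2)\big)=1-\langle\hat\beta,Oe_1\rangle^2-\langle\hat\beta,Oe_2\rangle^2\ge1-\max(\|e_1\|^2,\|e_2\|^2)=\|e_2\|^2.$$

Since $r\ge2$, the average of the two losses is at least $\|e_2\|^r$. The Bayes risk is thus at least $\mathbb E\|e_2\|^r$.

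(ii) Let $z_1<\dots<z_{d-1}$ be the nonzero values of $v^{2/r}$, and put $z_0=0$ and $z_d=1$. Let $e\in\mathbb R^d$ have coordinates $\sqrt{z_j-z_{j-1}}$. When $v(t)^{2/r}=z_j$, define $x(t)$ by setting the first $j$ coordinates of $e$ to zero. Then $\|x-e\|^r=v$. Since $v$ is nondecreasing, the coordinates set to zero in $x(T_{(1)})$ vanish in every $x(T_i)$. The distance in (i) is therefore at least $v(T_{(1)})^{1/r}$. □

**Proof of Theorem 1.** The upper bound follows from Proposition 1 and Lemma 1(iii). By Lemma 1(i), $B_n(q)=\sigma^qM$, which is the supremum displayed in (i). Proposition 2(ii) with $v=\delta_n^q\mathbb 1_{(t_n,1)}$ gives $R_{n,p}(q)\ge\delta_n^q(1-t_n)^n=\sigma^qM$.

For $r<q$, apply Lemma 2 to $(\nu,L)$. Since $v=\bar v$ on $(t_n,1)$, we have $\bar v^mH(t_n)\le1$, that is, $\sigma^r\bar v\le\delta_n^r\le2^{-r/2}$. Proposition 2(ii) applies to $\sigma^r\tilde v$, and Lemma 1(ii) yields

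$$R_{n,p}(r)\ge\sigma^r\,\mathbb E\,\tilde v(T_{(1)})=\sigma^r\int\tilde vL\,d\nu\ge B_n(r)-4m\delta_n^r/p^2.$$

The same step functions are admissible in infinite dimension. Letting their number of steps grow gives $R_{n,\infty}(r)\ge B_n(r)$. □

**Proof of Corollary 1.** Fix $a\in(0,1)$. For large $n$ and all $t\ge a$,

$$\frac{(1-t)^n}{H(t)}\le\frac{(1-a)^{n-1}}{\inf G^q}<\frac{(1-a/2)^n}{H(a/2)}.$$

Hence $t_n\to0$. If $H(0)=\mathbb E[g(Y)^q]=\infty$, then $\delta_n\to0$, and Jensen's inequality gives $R_{n,p}(r)\le B_n(q)^{r/q}\le\delta_n^r\to0$. If $H(0)<\infty$, Proposition 2(ii) applies to a small positive constant $v$, so that $R_{n,p}(r)\ge v$ for all $n$. □

**Proof of Theorem 2.** The upper bounds are given by Lemma 3. For $d=1$ and $u=\mathbb 1_{[\kappa,\infty)}$, we have $\|u\|_*^q=\kappa^{-\kappa-1}$ and $\mathbb E[D(u)^r]=e^{-\kappa}$. Lemma 4 gives $\liminf\rho_n^{-r}R_{n,p}(r)\ge\kappa^{(\kappa+1)/m}e^{-\kappa}$ for all $p\ge2$. This proves (i), and the exact order in (ii).

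Let $r<q$ and let $p$ be finite. Apply Lemma 2 to $(\mu,L_\infty)$, so that $N=C_r$. Let $z_1<\dots<z_d$, with $d<p$, be the nonzero values of $\tilde v^{2/r}$, and put $z_0=0$. When $\tilde v(s)^{2/r}=z_j$, set

$$u(s)=\big(\sqrt{z_1-z_0},\dots,\sqrt{z_j-z_{j-1}},0,\dots,0\big)\in\mathbb R^d.$$

Then $\|u\|^r=\tilde v$, so $\|u\|_*\le1$. The nonzero coordinates of $u(\Gamma_1\wedge\kappa)$ are shared by all points of the affine hull, so $D(u)^r\ge\tilde v(\Gamma_1\wedge\kappa)$. Since $\tilde v$ is constant on $[\kappa,\infty)$ and $h(s)=e^{-s}$ on $(0,\kappa]$,

$$\mathbb E\,\tilde v(\Gamma_1\wedge\kappa)=\int\tilde vh\,ds=\int\tilde vL_\infty\,d\mu\ge C_r-4m\bar v/p^2.$$

Besides, $C_r=\int vh\,ds\ge\bar ve^{-\kappa}$. Lemma 4 now gives the stated lower bound, uniformly over all dimensions at least equal to $p$. This also covers the cases $p_n\to\infty$ and $p=\infty$. □

**Proof of Proposition 3.** Take $t_0$ associated with $\eta=1$ in (5), and fix $k$. On $\{T_{(k+1)}\le t_0\}$, the estimator $\hat\beta_k$ has the form (2), with weights that sum to one and are proportional to $\omega_i\,g(Y_{[i]})Y_{[i]}^{-c}$. Set the weights to zero outside this event. Then $\mathbb Ew_0$ is exponentially small in $n$.

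The rescaled intensity is $h_{n,k}(s)=\mathbb E(w_1\mid nT_1=s)$, and it vanishes for $s>nt_0$. If $Z$ is binomial with parameters $n-1$ and $s/n$, then

$$h_{n,k}(s)\le\mathbb P(Z<k)\le2^k\,\mathbb E\,2^{-Z}\le2^ke^{1-s/2}.$$

Let $h_k$ be the density of a point selected among $\Gamma_1,\dots,\Gamma_k$ with probabilities proportional to the $\omega_i$, computed from $\hat s_i=k\Gamma_i/\Gamma_{k+1}$. By Mecke's formula, $h_k(s)$ is the mean selection probability of a point added to the Poisson process at $s$. The $k+1$ smallest of $nT_2,\dots,nT_n$ converge in distribution to $\Gamma_1,\dots,\Gamma_{k+1}$. The uniform convergence theorem for $U$ and $g$ therefore gives $h_{n,k}(s)\to h_k(s)$. By (5) and dominated convergence,

$$\|h_{n,k}/G_n^q\|_{L^{m'}(\mu_n)}\to\mathsf N(h_k),\qquad\text{where }\mathsf N(f)=\|s^{\kappa+1}f(s)\|_{L^{m'}(\mu)}.$$

In view of Proposition 1 and (6), it remains to show that $\limsup_k\mathsf N(h_k)\le C_r$.

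The variables $k\Gamma_i/\Gamma_{k+1}$, $i\le k$, form an ordered uniform sample on $(0,k)$ that is independent of $\Gamma_{k+1}$. Let $f_k$ be the density of the selected one. Dilating a density by a factor $z$ multiplies $\mathsf N$ by $z^{\kappa/m}$. Minkowski's inequality thus gives

$$\mathsf N(h_k)\le\mathbb E\big[(\Gamma_{k+1}/k)^{\kappa/m}\big]\,\mathsf N(f_k)=(1+o(1))\,\mathsf N(f_k).$$

Since $\alpha\ge\kappa/k$ on $(0,k)$, the sum $\sum_i\omega_i=1-\prod_i(1-\alpha(\hat s_i))$ lies in $[1-e^{-\kappa},1]$. Hence, for $0<s<k$,

$$\alpha(s)\big(1-A(s)/k\big)^{k-1}\le f_k(s)\le e\,h(s)/(1-e^{-\kappa}).$$

The left-hand side tends to $h(s)$. As $f_k$ and $h$ are probability densities, $f_k\to h$ in $L^1$. Since $f_k/h$ and $L_\infty$ are bounded, $\mathsf N(f_k)^{m'}=\int(f_k/h)^{m'}L_\infty^{m'-1}h\,ds\to C_r^{m'}$. □

**Proof of Proposition 4.** Take a unit vector $e\perp\beta$ and $\varepsilon=\sigma\bar F(2y_n)^{-1/q}\mathbb 1_{\{Y\ge2y_n\}}e$, which satisfies (M₁). The tangent of the angle between the EPLS direction and $\beta$ is, in absolute value,

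$$\sigma\bar F(2y_n)^{-1/q}\,\big|\widehat{\operatorname{cov}}(\mathbb 1_{\{Y\ge2y_n\}},Y)\big|\big/\big|\widehat{\operatorname{cov}}(g(Y),Y)\big|,$$

where the empirical covariances are computed on the exceedances.

Given $Y\ge y_n$, the pair $(Y/y_n,\,g(Y)/g(y_n))$ converges in distribution to $(Z,Z^c)$, where $\mathbb P(Z>z)=z^{-1/\gamma}$ for $z\ge1$. Both coordinates and their product are uniformly integrable, by Potter's bounds and $\gamma(c+1)<1$. By the weak law of large numbers, the tangent multiplied by $g(y_n)\bar F(y_n)^{1/q}$ converges in probability to

$$\sigma\,2^{1/(q\gamma)}\operatorname{cov}(\mathbb 1_{\{Z\ge2\}},Z)/\operatorname{cov}(Z^c,Z)>0.$$

Finally, $g(y_n)\sim G(k_n/n)$, and $t^{1/q}G(t)$ is regularly varying at $0$ with index $-\kappa/q$. Hence $1/(g(y_n)\bar F(y_n)^{1/q})$ tends to zero and equals $\rho_nk_n^{\kappa/q+o(1)}$. The result follows. □

**Proof of Theorem 3.** Here $r=2$ and $m=q/2$. Let $v=(L_\infty/C_2)^{m'-1}$ and $\bar v=v(\kappa)$. The letter $K$ denotes positive constants that depend only on $q$ and $\kappa$ and may change from line to line.

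*Upper bound, step 1: the remainder in Hölder's inequality.* Let $J=[\kappa/2,\kappa]$ and $\psi(z)=\min(z^2,|z|)$. For two points $(s,u)$ and $(s',u')$ of $J\times\mathbb R^p$, put

$$a=\|u\|^2-v(s),\qquad a'=\|u'\|^2-v(s'),\qquad\zeta=|v(s')-v(s)|-\|u'-u\|^2.$$

With $\mathsf Q$ restricted to $J\times\mathbb R^p$, let $I_1=\int\psi(a)\,d\mathsf Q$ and $I_2=\iint\psi(\zeta)\,d\mathsf Q\,d\mathsf Q$.

Let $\hat\theta$ be the estimator of Lemma 3, and let $v_n=(h/(N_nG_n^q))^{m'-1}$ on $(0,nt_0]$. Then $\int v_n^md\mu_n=1$, $h=N_nv_n^{m-1}G_n^q$, and $v_n\to v$ uniformly on $J$. The definition of $\Psi$ and (6) give

$$\int h\|u\|^2d\mathsf Q\le N_n\Big(1-\int_{J\times\mathbb R^p}\Psi(\|u\|^2,v_n)\,G_n^q\,d\mathsf Q\Big).$$

The function $\Psi(\cdot,y)$ is convex, vanishes at $y$ together with its derivative, and has a positive second derivative. Hence $\Psi(x,y)\ge\psi(x-y)/K$ for all $x\ge0$, uniformly for $y$ in a fixed compact subset of $(0,\infty)$. Since $\psi$ is Lipschitz, (7) yields a constant $K_1=K_1(q,\kappa)$ such that, uniformly over the model,

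$$\rho_n^{-2}\,\mathbb E\|\hat\theta-\beta\|^2\le C_2-I_1/K_1+o(1).\tag{8}$$

*Step 2: a nonlinear correction.* Let $(s,u)$ and $(s',u')$ now be the values of $(nT,\varepsilon/(\rho_ng(Y)))$ at the largest and second largest responses. Let $\mathcal E=\{s\in J,\ s'\in J\}$. On $\mathcal E$, we have $\hat\theta=\beta+\rho_nu$. The vector

$$\rho_n(u'-u)=X_{[2]}/g(Y_{[2]})-X_{[1]}/g(Y_{[1]})$$

is observed, and so is $\zeta$. Let $\phi=\max(-1,\min(1,\zeta))$, and define

$$\tilde\theta=\hat\theta-b\,\phi\,\rho_n(u'-u)\,\mathbb 1_{\mathcal E},\qquad b=\min\Big(\frac1{4(1+\bar v)},\frac1{2\kappa K_1}\Big).$$

Since $s<s'$, we have $2\langle u,u'-u\rangle=\zeta+a'-a$. Moreover,

$$\phi^2\le\phi\zeta=\psi(\zeta),\qquad|\phi a|\le\phi^2/8+2\psi(a),\qquad\phi^2\|u'-u\|^2\le\phi^2(\bar v+|\zeta|)\le(1+\bar v)\psi(\zeta).$$

On $\mathcal E$, it follows that

$$\frac{\|\tilde\theta-\beta\|^2-\|\hat\theta-\beta\|^2}{\rho_n^2}=-b\phi(\zeta+a'-a)+b^2\phi^2\|u'-u\|^2\le-\frac b2\psi(\zeta)+2b\big(\psi(a)+\psi(a')\big).$$

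On $\mathcal E$, the two points have density $(1-1/n)(1-s'/n)^{n-2}$ with respect to $\mathsf Q\otimes\mathsf Q$ on $\{s<s'\}$. For large $n$, this density lies in $[e^{-\kappa}/2,1]$. The expectation of the left-hand side above is thus at most $-be^{-\kappa}I_2/8+b\kappa I_1$. Together with (8), this gives

$$\rho_n^{-2}\,\mathbb E\|\tilde\theta-\beta\|^2\le C_2-(I_1+I_2)/K+o(1).\tag{9}$$

*Step 3: a rank argument.* We have $2(\langle u,u'\rangle-v(s)\wedge v(s'))=a+a'+\zeta$. Let $z(s)=v(s)-v(\kappa/2)$, and consider the kernel

$$\mathcal K=\langle u,u'\rangle\,\mathbb 1_{\{|a|\le1\}}\mathbb 1_{\{|a'|\le1\}}-v(\kappa/2).$$

It has rank at most $p+1$ and is bounded by $1+2\bar v$. We claim that

$$\big(\mathcal K-z(s)\wedge z(s')\big)^2\le K\big(\psi(a)+\psi(a')+\psi(\zeta)\big).$$

This follows from the identity above if $|a|$, $|a'|$ and $|\zeta|$ are all at most $1$, and from boundedness otherwise.

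Integrate this inequality in both variables against the measure $(dv/ds)\,\mathsf Q(ds,du)$, which is at most $K\mathsf Q$ on $J\times\mathbb R^p$. The image of this measure under $z$ is Lebesgue measure on $[0,z(\kappa)]$. The nonzero eigenvalues of the kernel $z(s)\wedge z(s')$ are therefore those of the Brownian covariance on this interval, namely $z(\kappa)^2\pi^{-2}(j-1/2)^{-2}$ for $j\ge1$.

By Schmidt's theorem [19], the squared $L^2$ distance from a positive semi-definite kernel to any kernel of rank at most $p+1$ is at least the sum of its squared eigenvalues beyond the $p+1$ largest. Hence $I_1+I_2\ge1/(Kp^3)$ for every noise distribution. By (9), the direction of $\tilde\theta$ achieves the upper bound.

*Lower bound, step 1: a random curve.* By enlarging $K$, we may assume $p\ge5$. Let $d=\lfloor(p-1)/2\rfloor\ge2$ and $\tau=v/\bar v$. In $L^2([0,1])$, let $P$ be the orthogonal projection onto the $d$-dimensional space of functions that are constant between consecutive points $(j/d)^2$. Let $P^\perp=I-P$. Comparing $\mathbb 1_{[0,z]}$ with the indicator that stops at the preceding grid point gives

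$$\|P^\perp\mathbb 1_{[0,z]}\|^2\le\min(z,\,2\sqrt z/d),\qquad0\le z\le1.\tag{10}$$

Let $W_1,\dots,W_d$ be independent Brownian motions, independent of $\mathcal N$. For step functions $f$, define the linear map

$$\Lambda f=\Big(Pf,\ d^{-1/2}\Big(\int_0^1P^\perp f\,dW_l\Big)_{1\le l\le d}\Big)\in\mathbb R^{2d}.$$

Set $u(s)=\Lambda\mathbb 1_{[0,\tau(s)]}$. This curve is almost surely bounded, continuous and constant on $[\kappa,\infty)$.

The error $\xi(f,f')=\langle\Lambda f,\Lambda f'\rangle-\langle f,f'\rangle$ is an average of $d$ independent centered products of two Gaussian variables. The Marcinkiewicz–Zygmund inequality gives, for each $\ell\ge2$ and a constant $K(\ell)$,

$$\big(\mathbb E|\xi(f,f')|^\ell\big)^{1/\ell}\le K(\ell)\,d^{-1/2}\,\|P^\perp f\|\,\|P^\perp f'\|.\tag{11}$$

*Step 2: the norm of the curve.* Write $\|u(s)\|^2=\tau(s)(1+\chi)$, where $\chi\ge-1$ is centered. By (10) and (11), $\mathbb E|\chi|^\ell\le K/(\tau(s)d^3)$ for $\ell\in\{2,\max(m,2)\}$. Since $(1+\chi)^m\le1+m\chi+K(\chi^2+|\chi|^{\max(m,2)})$, we get

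$$\mathbb E\|u(s)\|^q\le\tau(s)^m+K\tau(s)^{m-1}d^{-3}.$$

Now $\int\tau^md\mu=\bar v^{-m}$, and $\tau^{m-1}$ is proportional to $L_\infty$, hence $\mu$-integrable. Jensen's inequality gives

$$\mathbb E\|u\|_*^2\le(1+Kd^{-3})/\bar v.\tag{12}$$

*Step 3: the distance to the affine hull.* Condition on $\mathcal N=\{s_1<\dots<s_N\}$. Put $s_{N+1}=\kappa$ and $\tau_i=\tau(s_i)$. Let

$$f_0=\mathbb 1_{[0,\tau_1]},\qquad f_i=(\tau_{i+1}-\tau_i)^{-1/2}\,\mathbb 1_{(\tau_i,\tau_{i+1}]},\quad1\le i\le N.$$

The functions $f_1,\dots,f_N$ are orthonormal and orthogonal to $f_0$. We have $D(u)^2=\|\Lambda f_0\|^2-\Theta$, where $\Theta$ is the squared norm of the projection of $\Lambda f_0$ onto the span of $\Lambda f_1,\dots,\Lambda f_N$.

Let $\mathcal B=\{\sum_{i,j\ge1}\xi(f_i,f_j)^2>1/4\}$. Markov's inequality and (11) with $\ell=12$ give $\mathbb P(\mathcal B\mid\mathcal N)\le KN^{12}d^{-6}$. Since $\Theta\le\|\Lambda f_0\|^2$, the Cauchy–Schwarz inequality gives $\mathbb E(\Theta\mathbb 1_{\mathcal B}\mid\mathcal N)\le KN^6d^{-3}$.

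Outside $\mathcal B$, the Gram matrix of $\Lambda f_1,\dots,\Lambda f_N$ has all its eigenvalues at least $1/2$. There, $\Theta\le2\sum_{i\ge1}\xi(f_0,f_i)^2$. From (10),

$$\|P^\perp f_0\|^2\le\frac{2\sqrt{\tau_{i+1}}}d,\qquad\|P^\perp f_i\|^2\le\min\Big(1,\frac{8\sqrt{\tau_{i+1}}}{d(\tau_{i+1}-\tau_i)}\Big).$$

On $(0,\kappa)$, the derivative of $\log\tau$ is $(m'-1)((\kappa+1)/s-1)\ge(m'-1)/\kappa$. Hence $1-\tau_i/\tau_{i+1}\ge(s_{i+1}-s_i)/K$, and (11) yields

$$\mathbb E\big(\xi(f_0,f_i)^2\mid\mathcal N\big)\le\frac K{d^2}\min\Big(1,\frac1{d(s_{i+1}-s_i)}\Big).$$

Bound the sum over consecutive points by the sum over all pairs of points of $\mathcal N\cup\{\kappa\}$, and take expectations. This gives

$$\mathbb E\Theta\le\frac K{d^3}+\frac K{d^2}\int_0^\kappa\min\Big(1,\frac1{zd}\Big)dz\le\frac{K\log d}{d^3}.$$

Besides, $\mathbb E\|\Lambda f_0\|^2=\mathbb E\,\tau(\Gamma_1\wedge\kappa)=\int\tau h\,ds=C_2/\bar v$. Therefore

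$$\mathbb E[D(u)^2]\ge C_2/\bar v-Kd^{-3}\log d.\tag{13}$$

Since $2d<p$, Lemma 4 applies to almost every realization of $u$. Integrating its conclusion over the Brownian motions, and using (12) and (13), we obtain

$$(1+Kd^{-3})\,\liminf_{n\to\infty}\rho_n^{-2}R_{n,p}(2)\ge C_2-Kd^{-3}\log d.$$

This proves the lower bound. □
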